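# MODIFYING THE CHOLESKY FACTOR OF A STIELTJES MATRIX TO FINITE ACCURACY: NEARLY TIGHT BOUNDS FOR EVERY SPARSITY PATTERN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a sparse factorization $M=LDL^{\mathsf T}$ of order $n$, we ask how many entries of $L$ and $D$ change by more than $\epsilon$ when $M$ is replaced by $M\pm ww^{\mathsf T}$. Suppose that $M$ is a Stieltjes matrix, that $w$ has at most two nonzeros, and that the eigenvalues stay in $[1,\kappa]$. Let $\omega$ be the least number of edges in a graph without isolated vertices that is not a minor of the sparsity pattern. We construct an ordering in which at most $\omega^2\,\mathrm{polylog}(n\kappa/\epsilon)$ entries change by more than $\epsilon$. For every pattern, $\Omega(\omega^2)$ is a worst-case lower bound when $\kappa$ and $1/\epsilon$ are suitable powers of $n$. We give an algorithm whose operation count, after preprocessing, matches this bound up to logarithmic factors, provided the matrix stays within a constant spectral factor of a fixed Stieltjes matrix. For sequences of Stieltjes matrices without this restriction, we match it in the amortized number of entries rewritten, though not in time.

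**Key words.** Cholesky factorization, sparse matrices, matrix updates, Stieltjes matrices, graph minors

**AMS subject classifications.** 65F05, 65F50, 05C83

## 1. Introduction

This paper determines how much of a sparse Cholesky factorization must be touched by an update or downdate when the factors are wanted only to a prescribed accuracy. Davis and Hager [8] showed how to pass from the factors of $M$ to those of $M+\sigma ww^{\mathsf T}$, $\sigma=\pm1$, in time proportional to the number of entries that change. These entries lie along a path in the elimination tree. For the best ordering, their worst-case number is the square of the treewidth, up to logarithmic factors [6]. On a square grid it is of order $n$.

That count includes every change, however small. We count only changes larger than $\epsilon$. We consider *Stieltjes matrices*, that is, symmetric positive definite matrices with nonpositive off-diagonal entries. They arise in resistor networks, in diffusion problems, and as the matrices $AA^{\mathsf T}$ of network linear programs.

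For a graph $\mathcal G$, let $\omega(\mathcal G)$ be the least number of edges in a graph without isolated vertices that is not a minor of $\mathcal G$. (The number $\omega-1$ has been called the minor-universality of $\mathcal G$ [3].) Planar graphs have $\omega\le9$, graphs of genus $g$ have $\omega=O(g+1)$, and graphs with no $K_t$ minor have $\omega<t^2$. We show that $\omega$ takes the place of treewidth at finite accuracy. Below, $\tilde O$ hides a fixed power of $\log(n\kappa/\epsilon)$.

1. Every Stieltjes matrix with eigenvalues in $[1,\kappa]$ has an ordering in which each column of $L^{-1}$ has $\tilde O(\omega)$ entries above $\epsilon$. If $w$ has at most two nonzeros and the eigenvalues stay in $[1,\kappa]$, then $\tilde O(\omega^2)$ entries of $L$ and $D$ change by more than $\epsilon$ (Theorem 4.3).
2. For every graph, both bounds are attained up to logarithmic factors, with $\kappa$ and $1/\epsilon$ polynomial in $n$ (Theorem 5.1).
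3. Suppose that $M$ stays within a fixed pattern and within a spectral factor $K$ of a fixed Stieltjes matrix on that pattern. Its entries may have either sign. After polynomial-time preprocessing, each of polynomially many modifications takes $\tilde O(\omega^2K^4)$ operations (Theorem 6.2).
4. Along any sequence of Stieltjes matrices and modifications as in item 1, the ordering can be maintained with $O(\log n)$ pivot moves and $\tilde O(\omega^2)$ rewritten entries per modification, amortized (Theorem 7.2). Here the time per modification is only shown to be polynomial.

The closest earlier results are the screening theorems of Schäfer, Sullivan, and Owhadi [19] and Schäfer, Katzfuss, and Owhadi [18]. They prove exponential decay of Cholesky factors for elliptic operators, with constants that depend on the operator and on the distribution of the points. Minden et al. [17] update hierarchical factorizations in polylogarithmic time under assumptions on numerical ranks. Our bounds assume no geometry, and the weights enter item 1 only through $\log\kappa$.

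Methods based on sparsification allow arbitrary weights but give low accuracy [15]. For example, Goranci, Henzinger, and Peng [12] maintain effective resistances in planar graphs in time $\sqrt n\,\epsilon^{-2}\,\mathrm{polylog}\,n$. The subpolynomial bound of [21], for insertions in general graphs, requires $\epsilon\ge1/\mathrm{polylog}\,n$.

Section 2 gives the notation. Section 3 proves the inequality on which the upper bounds rest, and section 4 uses it to order the matrix. The lower bounds are in section 5. Section 6 presents the numerical algorithm, section 7 treats changes of ordering, and section 8 lists what remains open.

## 2. Notation

The index set is $\mathcal V=\{1,\dots,n\}$, with $n\ge2$, and $T=\lfloor\log_2n\rfloor+1$. Tolerances lie in $(0,1/2]$. Operation counts refer to exact real arithmetic. A symmetric matrix is *supported on* $\mathcal G$ if its off-diagonal nonzeros are edges of $\mathcal G$.

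Let $M$ be positive definite. For $\mathcal Y\subseteq\mathcal V$, let $G^{\mathcal Y}=(g^{\mathcal Y}_{uv})$ be the inverse of the principal submatrix on $\mathcal V\setminus\mathcal Y$, padded with zeros. For $y\in\mathcal Y$, put
$$h^{\mathcal Y}_y(u)=g^{\mathcal Y\setminus y}_{uy}\big/g^{\mathcal Y\setminus y}_{yy}.$$
For $u\notin\mathcal Y$ this equals $-(G^{\mathcal Y}Me_y)_u$.

Given an ordering, let $\mathcal Y_j$ be the set of indices after $j$. The factors, with $L$ unit lower triangular, satisfy
$$d_j=1/g^{\mathcal Y_j}_{jj},\qquad l_{ij}=-h^{\mathcal Y_j}_i(j)\quad(i\in\mathcal Y_j),\qquad (L^{-1})_{ju}=h_j^{\mathcal Y_j\cup j}(u)=d_j\,g^{\mathcal Y_j}_{uj}.\tag{2.1}$$
The *$\epsilon$-ancestors* of $u$ form the set
$$\mathcal P_\epsilon(u)=\{j:|(L^{-1})_{ju}|>\epsilon\},$$
a subset of the path from $u$ in the elimination tree. The *$\epsilon$-height* of the ordering is $\max_u|\mathcal P_\epsilon(u)|$.

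A bar denotes a value after a modification $\overline M=M+\sigma ww^{\mathsf T}$. Put $v=L^{-1}w$ and $\alpha_j=1+\sigma\sum_{k\le j}v_k^2/d_k$. Method C1 of Gill et al. [11] (see [8, Algorithm 5]) gives
$$\bar d_j-d_j=\frac{\sigma v_j^2}{\alpha_{j-1}},\qquad \bar l_{ij}-l_{ij}=\frac{\sigma v_jw^{(j)}_i}{\alpha_jd_j},\qquad w_i^{(j)}=\sum_uh_i^{\mathcal Y_j}(u)\,w_u.\tag{2.2}$$
The Schur complement on $\mathcal Y_j$ changes by $(\sigma/\alpha_j)w^{(j)}w^{(j)\mathsf T}$. The number $\alpha_j$ is a generalized eigenvalue of the leading blocks of $\overline M$ and $M$. It therefore lies in $[1/\kappa,\kappa]$ when both spectra lie in $[1,\kappa]$.

If $M$ is Stieltjes, then every $G^{\mathcal Y}$ is nonnegative. For $v\notin\mathcal Y$,
$$g^{\mathcal Y\cup v}_{xy}=g^{\mathcal Y}_{xy}-g^{\mathcal Y}_{xv}g^{\mathcal Y}_{vy}/g^{\mathcal Y}_{vv}.\tag{2.3}$$
Thus $g^{\mathcal Y}$ and $h^{\mathcal Y}$ decrease as $\mathcal Y$ grows. If the diagonal of $M^{-1}$ is at most 1, as it is when $M\succeq I$, then
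$$g^{\mathcal Y}_{xv}\,g^{\mathcal Y}_{vy}\le g^{\mathcal Y}_{xy}\le1.\tag{2.4}$$

## 3. Intersecting paths

Let $M$ be Stieltjes and $G=M^{-1}$. By (2.3), deleting $v$ multiplies a positive entry $g_{xy}$ by $1-p_v(x,y)$, where
$$p_v(x,y)=\frac{g_{xv}g_{vy}}{g_{vv}g_{xy}}\in[0,1].$$
We want one vertex whose deletion reduces many entries. To find it, we attach a random path to each pair $x,y$. We show that such a vertex exists if these paths often meet, and that an excluded minor forces them to meet.

### 3.1. Paths in an arbitrary Stieltjes matrix

Diagonal scaling does not affect $p_v$, so in this subsection we assume $g_{vv}=1$ for all $v$. For an edge $e=uv$, write $c_e=-m_{uv}$.

Fix $x\ne y$ with $g_{xy}\ge e^{-\Lambda}$, where $\Lambda\ge1$. Let $a=Ge_x$ and $b=Ge_y$. On the component of $x$, define
$$s_u=\sqrt{a_ub_u/g_{xy}},\qquad t_u=\tfrac12\log(b_u/a_u),\qquad \ell_{uv}=|t_u-t_v|,$$
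$$f_{uv}=c_{uv}(a_ub_v-a_vb_u)/g_{xy}=2c_{uv}s_us_v\sinh(t_v-t_u).$$
Set these quantities to zero elsewhere. Note that $s_u^2=p_u(x,y)$.

Since $Ma=e_x$ and $Mb=e_y$, $f$ is a unit flow from $x$ to $y$. It runs in the direction of increasing $t$, so it is acyclic. Hence there is a random path $\gamma_{xy}$ from $x$ to $y$ that follows the flow and uses each edge $e$ with probability $|f_e|$. The use of $\sqrt{ab}$ comes from the theory of Hardy inequalities [10].

**LEMMA 3.1.** *We have* (a) $\sum_e|f_e|\ell_e\le\Lambda$ *and* (b) $s^{\mathsf T}Ms\le2\Lambda$. *Moreover,* (c) *for each $v$, the path $\gamma_{xy}$ meets $\{u:g_{uv}\ge1/2\}$ with probability at most $16p_v(x,y)$.*

*Proof.* The sum in (a) is $t_y-t_x=\log(1/g_{xy})$.

Let $\phi$ vanish off the component of $x$, and put $\psi=\phi/s$ on it. Multiply row $u$ of $Ma=e_x$ by $\phi_u^2/(2a_u)$, multiply row $u$ of $Mb=e_y$ by $\phi_u^2/(2b_u)$, and add over the component. Since $a_v/a_u+b_v/b_u=2(s_v/s_u)\cosh\ell_{uv}$, we obtain
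$$\phi^{\mathsf T}M\phi=\frac{\psi_x^2+\psi_y^2}2+\sum_{e=uv}c_es_us_v\big[(\psi_u^2+\psi_v^2)\cosh\ell_e-2\psi_u\psi_v\big].\tag{3.1}$$
Take $\phi=s$ and use $\cosh\ell-1\le(\ell/2)\sinh\ell$. This gives $s^{\mathsf T}Ms\le1+\Lambda/2$, which proves (b).

The bracket in (3.1) is at least $|\psi_u^2-\psi_v^2|\sinh\ell_e$, by the arithmetic–geometric mean inequality. Therefore
$$\phi^{\mathsf T}M\phi\ge\tfrac12\Big(\psi_x^2+\psi_y^2+\sum_{e=uv}|f_e|\,|\psi_u^2-\psi_v^2|\Big)\ge\mathbb E\max_{u\in\gamma_{xy}}\psi_u^2.$$
In (c) we may assume that $v$ is in the component of $x$. Take $\phi=Ge_v$, so that the left side is 1. If $g_{uv}\ge1/2$, then (2.4) gives $p_u\le4p_v$, and so $\psi_u^2\ge1/(16p_v)$. Markov's inequality proves (c). ∎

We also use the following fact [2]. For any $n$ points of a metric space and any $\tau>0$, there is a random partition into parts of diameter at most $\tau$ that separates two points at distance $\delta$ with probability $O(T\delta/\tau)$. Applying it to a normalized spectral embedding is an idea from [14].

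**THEOREM 3.2.** *Let $\mathcal D$ be a set of $m$ pairs with $g_{xy}\ge e^{-\Lambda}$, and let*
$$p=\max_v\frac1m\sum_{xy\in\mathcal D}p_v(x,y).$$
*Let $\gamma$ be the path $\gamma_{xy}$ of a uniformly random pair of $\mathcal D$. The probability $q$ that two independent copies of $\gamma$ meet is $O(\Lambda T^6p)$.*

*Proof.* Let $\mu_v$ be the probability that $v$ is the least common vertex of the two copies. Let $F(\mathcal C)$ be the probability that $\gamma$ meets $\mathcal C$. Then
$$\mu(\mathcal V)=q,\qquad\mu(\mathcal C)\le F(\mathcal C)^2.\tag{3.2}$$

The columns $\xi_v$ of $M^{-1/2}$ are unit vectors with $\xi_u^{\mathsf T}\xi_v=g_{uv}$. The matrix $\sum_v\mu_v\xi_v\xi_v^{\mathsf T}$ has trace $q$, so its $k$th largest eigenvalue is at most $q/k$. Put $N_0=\lceil\Lambda/p\rceil$, and $N_j=2^{j-1}N_0$ for $1\le j\le T$. Let $\Pi_0$ project onto the first $N_0$ eigenvectors, and let $\Pi_j$ project onto those numbered $N_j+1,\dots,2N_j$, as far as they exist. The sets
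$$\mathcal V_0=\{v:\|\Pi_0\xi_v\|^2\ge0.9\},\qquad\mathcal V_j=\{v:\|\Pi_j\xi_v\|^2\ge1/(10T)\}$$
cover $\mathcal V$. We bound each $\mu(\mathcal V_j)$.

Fix $j\ge0$. Write $s^i,f^i,\ell^i$ for the quantities belonging to pair $i$, and define
$$W_v=\Big(\Pi_j\xi_v,\ \big(s^i_v/\sqrt{mp}\big)_{i\in\mathcal D}\Big)=r_vz_v,\qquad\|z_v\|=1,\quad0\le r_v\le\sqrt2.$$
Sum the quadratic form of $M$ over the coordinates of $W$. The first block contributes the rank of $\Pi_j$. The second contributes at most $2\Lambda/p$, by Lemma 3.1(b). The sum also equals $r^{\mathsf T}Mr+\sum_ec_er_ur_v\delta_e^2$, where $\delta_e=\|z_u-z_v\|\le2$. Since $\sum_is^i_us^i_v\le mp\,r_ur_v$, it follows that
$$\frac1m\sum_i\sum_{e=uv}c_es^i_us^i_v\,\delta_e^2\le3pN_j.\tag{3.3}$$

The expected $\delta$-length of $\gamma$ is $\frac1m\sum_{i,e}|f^i_e|\delta_e$. Terms with $\ell_e^i>1$ contribute at most $2\Lambda$, by Lemma 3.1(a). In the other terms $|f_e^i|\le4c_es_u^is_v^i\ell_e^i$, so
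$$|f^i_e|\,\delta_e\le2\big(|f^i_e|\ell^i_e\big)^{1/2}\big(c_es^i_us^i_v\delta_e^2\big)^{1/2}.$$
By the Cauchy–Schwarz inequality and (3.3), the expected length is at most $2\Lambda+2\sqrt{3\Lambda pN_j}\le6\sqrt{\Lambda pN_j}$.

Partition the points $z_v$ at random with $\tau=(80T)^{-1/2}$. The number of parts met by $\gamma$ is at most one more than the number of its edges that are cut. Hence some partition satisfies
$$\sum_{\mathcal C}F(\mathcal C)=O\big(T^{3/2}\sqrt{\Lambda pN_j}\big).\tag{3.4}$$
For $v\in\mathcal V_j$, the first block of $z_v$ has norm at least $2\tau$. So if $u,v\in\mathcal C\cap\mathcal V_j$, the angle between $\Pi_j\xi_u$ and $\Pi_j\xi_v$ is at most $30^\circ$. There are two cases.

*Case* 1: $j=0$. Such $u,v$ satisfy $g_{uv}\ge0.9\cos30^\circ-0.1>1/2$. Lemma 3.1(c) gives $F(\mathcal C\cap\mathcal V_0)\le16p$. Since $pN_0\le2\Lambda$, (3.2) and (3.4) give $\mu(\mathcal V_0)=O(T^{3/2}\Lambda p)$.

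*Case* 2: $j\ge1$. Let $\zeta$ be the unit vector along $\Pi_j\xi_v$ for one $v\in\mathcal C\cap\mathcal V_j$. Every $u$ in this set has $(\zeta^{\mathsf T}\xi_u)^2\ge3/(40T)$, while $\sum_u\mu_u(\zeta^{\mathsf T}\xi_u)^2\le q/N_j$. Thus $\mu(\mathcal C\cap\mathcal V_j)\le14Tq/N_j$. Taking the geometric mean with (3.2),
$$\mu(\mathcal C\cap\mathcal V_j)\le F(\mathcal C)\sqrt{14Tq/N_j}.$$
By (3.4), $\mu(\mathcal V_j)=O(T^2\sqrt{\Lambda pq})$.

Summing over $j$ gives $q=O(T^{3/2}\Lambda p+T^3\sqrt{\Lambda pq})$, and the theorem follows. ∎

### 3.2. The effect of an excluded minor

Intersections of flow paths in graphs with an excluded minor were studied in [5]. The random construction of a minor in the next proof follows Korhonen and Lokshtanov [13].

**PROPOSITION 3.3.** *Let $M\succeq I$ be Stieltjes and supported on $\mathcal G$. Suppose that $m\ge1$ pairs, drawn from $k$ vertices, have $g_{xy}\ge e^{-\Lambda}$, where $\Lambda\ge1$. Then for some $v$, the sum of $p_v(x,y)$ over these pairs is at least $(m/k)^2/\Gamma$, where $\Gamma=O(\omega(\mathcal G)\Lambda T^{12})$.*

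*Proof.* Scaling $G$ to unit diagonal does not decrease its entries, so section 3.1 applies.

Regard the pairs as the edges of a graph. Repeatedly delete the edges of a cut of conductance below $1/(8T)$ in a component, charging them to the side of smaller volume. Each end of an edge is charged at most $2T$ times, so at most $m/2$ edges are deleted. Some remaining component $\mathcal D$ has $k'$ vertices and $m'\ge k'm/(2k)$ edges. Since $m'\le k'^2/2$, we have $m'\ge(m/k)^2/2$. Define $p$ and $q$ for $\mathcal D$ as in Theorem 3.2. It suffices to show that $q=\Omega(1/(\omega T^6))$, for then $m'p\ge(m/k)^2/\Gamma$.

Consider the walk on $\mathcal D$ that picks a random incident edge and then a random end of that edge. Let $\pi$ be its stationary law. By the conductance bound on mixing [20], after $t=O(T^3)$ steps it is at $y$ with probability at least $\pi(y)/2$, from any start.

A *route* from $x$ to $y$ is formed as follows. Condition this walk on its ends, and take the union of independent samples of the paths $\gamma$ belonging to its $t$ edges. A route is connected in $\mathcal G$ and contains $x$ and $y$. If $x,y$ are independent with law $\pi$, the law of the conditioned walk is at most twice that of the stationary walk, whose edges are uniformly distributed. Two independent routes of this kind therefore meet with probability at most $4t^2q$.

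Take a graph with $\omega$ edges that is not a minor of $\mathcal G$. Splitting vertices gives a graph $\mathcal H$ of maximum degree 3, with $O(\omega)$ edges, that is not a minor either. Subdivide each edge of $\mathcal H$ twice. Map the vertices of the subdivision independently according to $\pi$, and give each of its edges a route.

Call two edges with no common end *bad* if their routes meet. Each such event has probability at most $4t^2q$ and shares random choices with $O(\omega)$ others. If $\omega t^2q$ is below a small constant, the Lovász local lemma [1] gives an outcome with no bad pair.

In that outcome, assign to each vertex of $\mathcal H$ the union of the routes at that vertex. These sets are connected and disjoint. The middle route of an edge of $\mathcal H$ meets the sets of its two ends, and it meets no other set and no other middle route. Hence $\mathcal H$ is a minor of $\mathcal G$, a contradiction. ∎

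## 4. Ordering the matrix

In this section $M$ is Stieltjes, supported on $\mathcal G$, and $I\preceq M\preceq\kappa I$. Its principal submatrices have the same properties, so Proposition 3.3 applies to every $G^{\mathcal Y}$.

Given $\eta,\beta\in(0,1/2]$, put $\Lambda=2\log(1/\eta)$ and $d=8(\Lambda+1)\Gamma/\beta$. For a set $\mathcal A$, call a pair of distinct $x,y\in\mathcal A$ *active* if $g^{\mathcal Y}_{xy}>\eta^2$.

**ALGORITHM 1** (screening a set $\mathcal A$).

> $\mathcal Y=\emptyset$
> **while** there are more than $d|\mathcal A|$ active pairs **do**
> &emsp;add to $\mathcal Y$ a vertex $v$ maximizing $\sum_{\text{active}}p_v(x,y)$, computed from $G^{\mathcal Y}$
> **end while**
> add to $\mathcal Y$ all vertices that lie in more than $4d/\beta$ active pairs

**LEMMA 4.1.** *Algorithm 1 returns $|\mathcal Y|\le\beta|\mathcal A|$. For each $u\in\mathcal V$, at most $4d/\beta+1$ vertices $x\in\mathcal A$ have $g^{\mathcal Y}_{ux}>\eta$.*

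*Proof.* Let $k=|\mathcal A|$. Each step multiplies $g_{xy}$ by $1-p_v(x,y)$. The values $p_v(x,y)$ therefore add up to at most $\Lambda+1$ over the steps at which the pair is active.

While the number of active pairs is in $(m/2,m]$, each step contributes at least $(m/2k)^2/\Gamma$ in total. There are thus at most $4(\Lambda+1)\Gamma k^2/m$ such steps. Summing over $m=2dk,4dk,\dots$ shows that the loop adds at most $\beta k/2$ vertices. The last line also adds at most $\beta k/2$.

If $g_{ux}^{\mathcal Y}>\eta$ and $g_{uy}^{\mathcal Y}>\eta$, then $x,y$ is active by (2.4). This proves the second claim. ∎

Set $\mathcal A_0=\mathcal A$, and let $\mathcal A_{i+1}$ be the output of Algorithm 1 for $\mathcal A_i$. At most $T$ of these sets are nonempty. Let $\mathcal A^+$ be their union. The *level* of $y\in\mathcal A^+$ is the largest $i$ with $y\in\mathcal A_i$, and we order $\mathcal A^+$ by increasing level. Put
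$$\hat g(u,y)=g^{\mathcal X}_{uy},\quad\text{where $\mathcal X$ is the set of vertices of higher level than $y$.}$$
If $y$ has level $i$, then $\mathcal X\supseteq\mathcal A_{i+1}$. Lemma 4.1 therefore gives the following.

**COROLLARY 4.2.** *We have $|\mathcal A^+|\le(1+2\beta)|\mathcal A|$. For each $u\in\mathcal V$, the number of $y\in\mathcal A^+$ with $\hat g(u,y)>\eta$ is $O(\omega\beta^{-2}T^{13}\log^2(1/\eta))$.*

**THEOREM 4.3.** *Let $M$ be Stieltjes and supported on $\mathcal G$, with $I\preceq M\preceq\kappa I$. In polynomially many operations one can find an ordering of $\epsilon$-height at most*
$$\rho=O\big(\omega(\mathcal G)\log^{13}n\,\log^2(n\kappa/\epsilon)\big)$$
*with the following property. If $w$ has $s$ nonzeros and $I\preceq M+\sigma ww^{\mathsf T}\preceq\kappa I$, then at most $(s\rho)^2$ entries of $L$ and $D$ change by more than $\epsilon$.*

*Proof.* Put $\epsilon'=\epsilon/(n\kappa^3)$. Apply Corollary 4.2 with $\mathcal A=\mathcal V$, $\beta=1/2$, and $\eta=\epsilon'/\kappa$. By (2.1), $0\le(L^{-1})_{ju}\le\kappa\hat g(u,j)$, so the $\epsilon'$-height is at most $\rho$.

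Let $\hat v=L^{-1}|w|$. Monotonicity of $h$ gives $|w_i^{(j)}|\le\hat v_i$. By (2.2), entry $(i,j)$ of the factors changes by at most $\kappa\hat v_i\hat v_j$. Every $\hat v_i$ is at most $\kappa\|w\|_1$. Outside the union of the $s$ sets $\mathcal P_{\epsilon'}(u)$ with $w_u\neq0$, it is at most $\epsilon'\|w\|_1$. Since $\|w\|_1^2\le n\kappa$, the change is at most $\epsilon$ unless both $i$ and $j$ lie in that union. ∎

## 5. Lower bounds

**THEOREM 5.1.** *There are absolute constants $c,C>0$ such that every graph $\mathcal G$ supports a Stieltjes matrix $M$, with $I\preceq M\preceq7n^3I$, having the following property. In every ordering, some index $x$ has at least $c\,\omega(\mathcal G)$ ancestors at tolerance $n^{-C}$, and the update $M+e_xe_x^{\mathsf T}$ changes at least $c\,\omega(\mathcal G)^2$ entries of the factors by more than $n^{-C}$.*

*Proof.* We always have $(L^{-1})_{xx}=1$ and $\bar d_x-d_x=1$, so we may assume that $\omega$ is large.

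There is a constant $\varphi>0$ such that, for each large even $N$, some cubic graph $\mathcal H$ on $N$ vertices has at least $\varphi\min(|\mathcal U|,N-|\mathcal U|)$ edges leaving every set $\mathcal U$ [7]. Choose $N\ge\omega/2$ with $3N/2<\omega$. Then $\mathcal H$ is a minor of $\mathcal G$. Since $\mathcal H$ is cubic, $\mathcal G$ contains a subdivision of it.

Call the paths of this subdivision, with their ends, *links*. On a link with $r$ edges, give each edge conductance $r$. Let $M/n^2$ be the resulting Laplacian plus $n^{-2}I$.

Fix an ordering. Given a final segment $\mathcal Y$, call a vertex of $\mathcal H$ *dirty* if one of its links meets $\mathcal Y$, and *clean* otherwise. Put $c_1=\varphi/100$, and take the shortest $\mathcal Y$ with at least $c_1N$ dirty vertices. There are then at most $c_1N+4$ of them.

We first find a large clean ball. In the clean subgraph of $\mathcal H$, grow a ball until the number of edges leaving it is at most $\varphi/4$ times its size. Remove it and repeat. Every radius is $O(\log N)$. If no ball had more than $N/2$ vertices, the first few would form a set with between $N/4$ and $3N/4$ vertices. The number of edges of $\mathcal H$ leaving this set would be at most $3\varphi N/16+3(c_1N+4)<\varphi N/4$, which is impossible. So some ball, with center $x$, has more than $N/2$ vertices.

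Continue to grow this ball in the whole clean subgraph. Its complement contains the dirty vertices, so it always has at least $\varphi c_1N/3$ outside neighbors. Within $O(1)$ further steps, there is a stage at which at least half of them are dirty. Thus $\Omega(N)$ dirty vertices are reached from $x$ by paths of length $O(\log N)$ whose other vertices are clean. None of these dirty vertices is in $\mathcal Y$. From each, follow a link that meets $\mathcal Y$ to its first vertex $y\in\mathcal Y$. Each $y$ arises at most three times, so these vertices form a set $\mathcal S$ of size $\Omega(N)$.

Now $h_y^{\mathcal Y}(x)$ is the probability that the walk from $x$, with transition probabilities $-m_{uv}/m_{uu}$, first enters $\mathcal Y$ at $y$. The walk is stopped at each step with the remaining probability. From a vertex of $\mathcal H$ outside $\mathcal Y$, follow its three links as far as $\mathcal Y$ or their far ends. These segments have conductances $C_i\in[1,n]$, all equal to 1 at a clean vertex.

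Without the diagonal shift, the walk would reach the end of segment $i$ first with probability $C_i/\sum_kC_k$. The Green's function of the segments, with source at their common vertex, is at most $1/\sum_kC_k$. So the shift stops the walk beforehand with probability at most $n^{-1}/\sum_kC_k$. Each end is therefore reached with probability at least $1/6$ from a clean vertex, and at least $1/(6n)$ from a dirty one. Hence
$$h_y^{\mathcal Y}(x)\ge6^{-O(\log N)}/(6n)=n^{-O(1)}\qquad(y\in\mathcal S).$$

Take $w=e_x$, and let $i,j\in\mathcal S$ with $i$ after $j$. By monotonicity, $v_j\ge h_j^{\mathcal Y}(x)$ and $w^{(j)}_i\ge h_i^{\mathcal Y}(x)$. Both claims now follow from (2.1) and (2.2). ∎

The sign condition in Theorem 4.3 cannot simply be dropped.

**PROPOSITION 5.2.** *For infinitely many $n$, there is a positive definite matrix with a planar graph and spectrum in $[1,n^{O(1)}]$ whose $n^{-C}$-height is $\Omega(\sqrt n/\log n)$ in every ordering. Here $C$ is an absolute constant.*

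*Proof.* In a $t$-by-$t$ array of cells, place variables $z_{ij}$ at the centers, $x_{ij}$ on the vertical sides, and $y_{ij}$ on the horizontal sides. For $a\in\{1,2\}^{t\times t}$, consider the form
$$\|x\|^2+\|y\|^2+\sum a_{ij}z_{ij}^2+R\sum\big[(z_{ij}-x_{ij}-y_{ij})^2+(z_{ij}-x_{i,j+1}-y_{ij})^2+(z_{ij}-x_{ij}-y_{i+1,j})^2\big].$$
Its graph is planar. The last sum vanishes exactly when $x_{ij}=x_{i1}$, $y_{ij}=y_{1j}$, and $z_{ij}=x_{i1}+y_{1j}$. In general, each deviation from these values is a signed sum of $O(t)$ of the residuals in brackets.

So if $R$ is a large power of $n$, the Schur complement on the $2t$ variables $x_{i1},y_{1j}$ has its $(x_{i1},y_{1j})$ entry within $1/10$ of $a_{ij}$. The inverse of this Schur complement is the Gram matrix of $2t$ columns of $D^{-1/2}L^{-1}$. For large $C$, these columns, known to accuracy $n^{-C}$, determine $a$. If the height is $\rho$, they can be specified to this accuracy in $O(t\rho\log n)$ bits. Some $a$ needs $\Omega(t^2)$ bits. ∎

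## 6. The numerical factors

In [8, section 7], one ordering and one storage structure are chosen in advance from a reference matrix. We do the same. Let $M_0$ be Stieltjes and supported on $\mathcal G$, with $I\preceq M_0\preceq\kappa I$, and let $K\ge1$. Call a symmetric matrix $M$ *admissible* if it is supported on $\mathcal G$ and $M_0\preceq M\preceq KM_0$.

### 6.1. A static pattern

Let $B$ be $M_0$ plus $1/n$ times the unweighted Laplacian of $\mathcal G$. Then $I\preceq B\preceq2\kappa I$, and $B/2\preceq M\preceq KB$ for admissible $M$. In this section $g$ and $\hat g$ refer to $B$, and $g(M)$ refers to $M$. If $u,v\notin\mathcal Y$ are equal or adjacent, then
$$g^{\mathcal Y}_{uv}\ge1/(4n\kappa^2).\tag{6.1}$$
The next lemma transfers decay from $B$ to $M$ by polynomial approximation, in the manner of [9].

**LEMMA 6.1.** *Let $k_0=\lceil2K\log(4/\eta)\rceil$ and $\theta=(\eta/2)(2n\kappa)^{-3k_0}$. If $M$ is admissible and $g_{uv}^{\mathcal Y}\le\theta$, then $|g^{\mathcal Y}_{uv}(M)|\le\eta$.*

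*Proof.* Restrict all matrices to $\mathcal V\setminus\mathcal Y$. Put $G=B^{-1}$ and $E=B-M/K$. Then
$$M^{-1}=\frac1K\sum_{k\ge0}(GE)^kG.$$
Term $k$ has norm at most $(1-1/(2K))^k/K$, so the terms with $k\ge k_0$ contribute at most $\eta/2$. By (6.1), $|e_{xy}|\le8n\kappa^3g_{xy}$ for all $x,y$. Entry $(u,v)$ of $(GE)^kG$ is a sum of at most $n^{2k}$ products. By (2.4), its magnitude is at most $(2n\kappa)^{3k}g_{uv}$. The terms with $k<k_0$ thus also contribute at most $\eta/2$. ∎

Put $\theta_1=\theta^3$ and $\theta_2=\theta_1^{3T+1}$. Apply Corollary 4.2 to $B$, with $\mathcal A=\mathcal V$, $\beta=1/2$, and tolerance $\theta_2$. Let $\rho$ be the resulting bound.

We split each level into *layers* by ball growing [16]. Join two vertices of the level if $\hat g(x,y)>\theta_1$. Among the available vertices, grow a ball until one more step would fail to double it. Make the ball a *cluster*, postpone its available neighbors, and repeat. The clusters obtained form one layer and contain at least half of the vertices. Treat the postponed vertices in the same way.

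There are at most $T^2$ layers in all. Distinct clusters of a layer are not joined, and a cluster with center $c$ has $\hat g(c,x)\ge\theta_1^T$ for all its members $x$. Order the indices by level, then by layer, then by cluster. The columns of a cluster $\mathcal C$ are stored only in the rows
$$\mathcal R(\mathcal C)=\{y\text{ in $\mathcal C$ or in a later layer}:\ \hat g(c,y)>\theta_2\},\qquad|\mathcal R(\mathcal C)|\le\rho.$$

If $M$ and $M\pm ww^{\mathsf T}$ are admissible, the pattern $\mathcal W$ of $w$ is a clique of $\mathcal G$. Let $\mathcal P$ be the union of the clusters containing some $y$ with $\hat g(u,y)>\theta$ for some $u\in\mathcal W$. This set contains $\mathcal W$, and it replaces the path of [8]. It has two further properties.

(i) *$\mathcal P$ contains at most one cluster of each layer.* Indeed, if $\hat g(u,y)>\theta$ and $\hat g(u',y')>\theta$, with $u,u'\in\mathcal W$ and $y,y'$ in one layer, then $\hat g(y,y')>\theta_1$ by (2.4) and (6.1).

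(ii) *If $\mathcal C,\mathcal C'\subseteq\mathcal P$ and $\mathcal C'$ is later, then $\mathcal C'\subseteq\mathcal R(\mathcal C)$.* To see this, delete only the vertices above the level of $\mathcal C'$, and apply (2.4) along a chain. Passing from $c$ to a member of $\mathcal C$ gives a factor of at least $\theta_1^T$. Passing through $\mathcal W$ to $\mathcal C'$ gives more than $\theta_1$. Passing to any member of $\mathcal C'$ gives at least $\theta_1^{2T}$.

### 6.2. Modifying the factors

We start from the exact factors of the first admissible matrix and drop the entries outside the pattern. Each modification is then Method C1 restricted to $\mathcal P$.

**ALGORITHM 2** (numeric update/downdate on the static pattern).

> $\alpha=1$
> **for** each cluster $\mathcal C\subseteq\mathcal P$, in order, **do**
> &emsp;**for** each $j\in\mathcal C$, in order, **do**
> &emsp;&emsp;$\bar\alpha=\alpha+\sigma w_j^2/d_j$; $\ \chi=\sigma w_j/(\bar\alpha d_j)$; $\ d_j=(\bar\alpha/\alpha)d_j$; $\ \alpha=\bar\alpha$
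> &emsp;&emsp;**for** each $i\in\mathcal R(\mathcal C)$ after $j$: $\ w_i=w_i-w_jl_{ij}$; $\ l_{ij}=l_{ij}+\chi w_i$
> &emsp;**end for**
> &emsp;$w_i=0$ for all $i\in\mathcal R(\mathcal C)\setminus\mathcal P$
> **end for**

All stored rows of a cluster are modified, including those outside $\mathcal P$. As a result, truncation errors pass only to later layers and cannot compound within a layer.

**THEOREM 6.2.** *Given $J\ge1$ and $\epsilon$, put $\lambda=\log(n\kappa KJ/\epsilon)$. For a suitable $\eta$, Algorithm 2 processes any sequence of at most $J$ modifications through admissible matrices in $O(\omega(\mathcal G)^2K^4\lambda^{O(1)})$ operations each. Every entry of the computed factors stays within $\epsilon$ of its exact value. The preprocessing is polynomial in $n$, $K$, and $\lambda$.*

*Proof.* We first bound what is dropped. If $\mathcal Y$ is a final segment containing $y$, then $\mathcal Y\setminus y$ contains all vertices of higher level than $y$. By Lemma 6.1, for every admissible matrix,
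$$\hat g(u,y)\le\theta\quad\text{implies}\quad|h^{\mathcal Y}_y(u)|\le\kappa K\eta.\tag{6.2}$$
If $x\in\mathcal C$ and a later index $y$ is outside $\mathcal R(\mathcal C)$, then $\hat g(x,y)\le\theta$. Within the layer this holds because clusters are not joined, and for later layers it follows from (2.4). By (2.1), the entries dropped at the start are therefore at most $\kappa K\eta$ in magnitude. By (2.2) and (6.2), the exact vectors $w^{(j)}$ have entries at most $\kappa K\eta\|w\|_1$ outside $\mathcal P$.

Let $\mathcal I$ be layer $k$, and let $\mathcal Z$ be the union of the later layers. From the stored columns of the layer, form
$$F=L_{*\mathcal I}D_{\mathcal I}L_{\mathcal I\mathcal I}^{\mathsf T}.$$
Let $(\alpha,w)$ be the values on entering the layer, with the earlier components of $w$ discarded. By (i) and (ii), Algorithm 2 performs the unrestricted Method C1 on the columns $\mathcal I$. Hence, before the truncation, it replaces $F$, $\alpha$, and $w_{\mathcal Z}$ by exactly
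$$F+\frac\sigma\alpha ww_{\mathcal I}^{\mathsf T},\qquad\alpha+\sigma w_{\mathcal I}^{\mathsf T}F_{\mathcal I}^{-1}w_{\mathcal I},\qquad w_{\mathcal Z}-F_{\mathcal Z}F_{\mathcal I}^{-1}w_{\mathcal I},\tag{6.3}$$
where subscripts select rows.

The exact factorization obeys the same formulas. In it, $F_{\mathcal I}$ has spectrum in $[1,\kappa K]$, $\alpha$ lies in $[1/(\kappa K),\kappa K]$, and $F$ and $w$ are polynomially bounded. So there is $\Theta=(2n\kappa K)^{O(1)}$ such that the maps (6.3) are $\Theta$-Lipschitz within distance $1/\Theta$ of the exact data. By (2.1), the same holds for the map from $F$ to the columns of the factors, and the pivots remain positive there.

Let $a_k$ be the largest error in $(\alpha,w)$ on entering layer $k$, over all modifications so far. Let $b_k$ be the largest error in its matrix $F$. The increment to $F$ in (6.3) does not involve $F$. Therefore, after enlarging $\Theta$, and as long as the errors are below $1/\Theta$,
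$$a_1=0,\qquad b_k\le\Theta(\eta+Ja_k),\qquad a_{k+1}\le\Theta(a_k+b_k+\eta).$$
It follows that $a_k,b_k\le(4J\Theta^2)^k\eta$. Take $\eta=\epsilon(4J\Theta^2)^{-T^2-1}$. By induction over modifications and layers, the errors stay below $\epsilon/(4\Theta^2)$, and the factors are accurate to $\epsilon$.

With this choice, $\log(1/\theta_2)=O(K\lambda^{O(1)})$ and $\rho=O(\omega K^2\lambda^{O(1)})$. By (ii), $|\mathcal P|\le\rho$, so the loops take $O(\rho^2)$ operations. The set $\mathcal P$ is read from precomputed lists of at most $T^2$ clusters per index. ∎

The update in Theorem 5.1 is admissible with $M_0=M$ and $K=2$. Thus, for constant $K\ge2$ and for $\kappa$, $J$, and $1/\epsilon$ large fixed powers of $n$, Algorithm 2 is optimal up to logarithmic factors on every graph. The comparison is in the worst case, among methods that store the factors explicitly in a fixed ordering. On planar graphs it takes polylogarithmic time.

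## 7. Alternative permutations

We now remove the restriction to a neighborhood of $M_0$ and allow the ordering to change, a possibility raised in [8, section 7.3]. Entries of the factors are labeled by their original indices. A *move* takes one index to a later position.

**LEMMA 7.1.** *Let $M$ be Stieltjes with $I\preceq M\preceq\kappa I$. A move of $z$ changes entry $(i,j)$ of the factors by at most $\kappa^4\eta$, unless $i$ and $j$ both lie in $\mathcal P_\eta(z)$ for the old ordering.*

*Proof.* Put $v=L^{-1}e_z$, so that $v_z=1$ and $0\le v_i\le\kappa$. Only column $z$ and the columns that $z$ passes can change. By (2.1) and monotonicity, $-v_i\le l_{iz}\le0$ for $i\ne z$, both before and after the move.

Suppose that $z$ passes $j$, and let $\mathcal Y=\mathcal Y_j$ in the old ordering. Then
$$h_z^{\mathcal Y\cup z}(j)=g^{\mathcal Y}_{jz}/g^{\mathcal Y}_{zz}\le\kappa v_j,\qquad h^{\mathcal Y}_i(j)-h_i^{\mathcal Y\cup z}(j)=h_z^{\mathcal Y\cup z}(j)\,h_i^{\mathcal Y}(z)\le\kappa v_iv_j.$$
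By (2.3), $d_j$ changes by at most $\kappa^3v_j^2$. Every change is thus at most $\kappa^3v_iv_j$. ∎

**THEOREM 7.2.** *Consider a sequence of Stieltjes matrices, revealed one at a time, with spectra in $[1,\kappa]$ and with graphs satisfying $\omega(\mathcal G)\le\omega$. Suppose that consecutive matrices differ only in a principal submatrix of order two. One can maintain an ordering and triangular factors, accurate to $\epsilon$ in every entry, with $\tilde O(\omega)$ nonzeros per column. After initialization, each modification costs $O(\log n)$ moves and $\tilde O(\omega^2)$ rewritten entries, amortized, and polynomially many operations.*

*Proof.* We use the logarithmic method [4], in epochs of $n$ modifications. The ordering is described by a stack of ordered sets, called blocks. Each index takes its position from the newest block containing it, and newer blocks come later. An epoch begins with the single block $\mathcal V^+$. All sets $\mathcal A^+$ are formed for the current matrix, with $\beta=1/T$ and tolerance $\eta/\kappa$.

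At step $t$ of the epoch, move the two affected indices to the end and apply the modification. The modification itself then changes at most three entries. Let $2^k$ be the largest power of two dividing $t$. Let $\mathcal A$ be the union of the two indices and the blocks of ranks $0,\dots,k-1$. Replace these by the block $\mathcal A^+$, of rank $k$. Install it by moving its members from last to first, each to the position just before those already moved. At the end of the epoch, install a new $\mathcal V^+$ in the same way.

By Corollary 4.2 and induction, a block of rank $k<T$ has at most $2^{k+1}(1+2/T)^{k+1}=O(2^k)$ members. An epoch therefore has $O(nT)$ moves.

Suppose that $j$ takes its position from a block $\mathcal B$. Then $\mathcal Y_j$ contains the later members of $\mathcal B$ and every index affected since $\mathcal B$ was formed. Hence $G^{\mathcal Y_j}$ is the same for the current matrix as for the matrix from which $\mathcal B$ was formed. It follows that $(L^{-1})_{ju}\le\kappa\hat g(u,j)$, with $\hat g$ belonging to $\mathcal B$. This remains true during an installation. There are $O(T)$ blocks, so the $\eta$-height is always $O(\omega T^{16}\log^2(\kappa/\eta))$.

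Choose $\eta$ to be a small constant times $\epsilon/(nT\kappa^4)$. Call a change *large* if it exceeds $\kappa^4\eta$. By Lemma 7.1, a move causes $\tilde O(\omega^2)$ large changes. The other changes to any one entry total less than $\epsilon/6$ per epoch.

Store each entry, apart from the unit diagonal of $L$, as a multiple of $\epsilon$. Reset it to the nearest multiple whenever its error reaches $2\epsilon/3$, and also at the start of each epoch. Each reset within an epoch can be charged to a distinct large change.

A stored $l_{ij}$ is nonzero only if the exact value exceeds $\epsilon/3$ in magnitude. Since $|l_{ij}|\le(L^{-1})_{ij}$, the stored factor is triangular and has $\tilde O(\omega)$ nonzeros per column. The resets at the start of an epoch therefore rewrite $\tilde O(n\omega)$ entries. ∎

## 8. Summary

For Stieltjes matrices with polynomial condition number, at sufficiently fine inverse polynomial accuracy, we have determined for every sparsity pattern the worst-case number of factor entries that a modification with at most two nonzeros changes in the best ordering. Up to logarithmic factors, it is the square of the number of edges in the smallest excluded minor. A truncated form of the Davis–Hager algorithm attains this bound in operations when the matrix stays within a constant spectral factor of a reference matrix.

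Several questions remain. Theorem 7.2 bounds the entries rewritten, and we have not shown that its orderings and factors can be found in comparable time. Our error analysis covers truncation but not rounding. The logarithmic exponents are large and we have run no experiments, so the practical value of Algorithm 1 is untested.
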